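\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate,url,amssymb,amsthm,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{A Note on Learning Low-Sensitivity Functions\\ from Random Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study whether Boolean functions of sensitivity $s$ on $n$ bits can be learned from random examples in time $n^{O(s)}$. Under the uniform distribution we show that they can, even exactly; the previous bound for exact learning was $n^{O(s^2)}$. Under arbitrary distributions we show that statistical query algorithms and linear classifiers over fixed features have complexity at least $n^{s^{\sqrt2-o(1)}}$; the previous lower bound was $n^{\Omega(s)}$. The reason is that the parity of $k$ bits can be computed with sensitivity $k^{1/\sqrt2+\eps}$ once every bit is repeated a constant number of times.
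\end{abstract}

\section{Introduction}

The sensitivity of a Boolean function goes back to the work of Cook, Dwork and Reischuk~\cite{CDR} on parallel computation. It has become a standard measure of smoothness on the hypercube. In machine learning it is used to describe the inductive bias of Transformers and to bound generalization error, see e.g.~\cite{BPKB}. For a map $f$ from $\{0,1\}^n$ to any set, the \emph{sensitivity of $f$ at $x$} is the number of Hamming neighbors $x'$ of $x$ with $f(x')\neq f(x)$. The \emph{sensitivity of $f$} is the maximum of this number over $x$. We write $\F(s,n)$ for the class of functions $f\colon\{0,1\}^n\to\{\pm1\}$ of sensitivity at most $s$.

Gopalan, Nisan, Servedio, Talwar and Wigderson~\cite{GNSTW} showed that this class is small and that its members are easy to evaluate. We recall their observation, as we will need it later. Among any $2s+1$ neighbors of $x$, the majority have the value $f(x)$. Hence the values of $f$ spread from a Hamming ball of radius $2s$ to the whole cube, one layer at a time, as in $(2s+1)$-neighbor bootstrap percolation.

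\begin{theorem}[{\cite[Theorem 22 and Lemma 15]{GNSTW}}]\label{thm:GNSTW}
Let $f\in\F(s,n)$ and $x\in\{0,1\}^n$.
\begin{enumerate}[(a)]
\item Given the values of $f$ on any Hamming ball of radius $2s$, one can compute $f(x)$ in time $O(sn^{2s+1})$.
\item If $x'$ is obtained by flipping each bit of $x$ independently with probability $\delta\le 1/2$, then $\Pr[f(x')\neq f(x)]\le 2\delta s$.
\end{enumerate}
\end{theorem}

By part (a) we have $\log_2|\F(s,n)|\le (n+1)^{2s}$. So $n^{O(s)}$ examples suffice to learn the class under any distribution, and the target can be evaluated in time $n^{O(s)}$. This leaves the time needed to find a good hypothesis.

\begin{question}\label{q:main}
Can $\F(s,n)$ be learned from random examples in time $n^{O(s)}$, exactly under the uniform distribution, or approximately under every distribution?
\end{question}

For the uniform distribution, Gopalan, Servedio, Tal and Wigderson~\cite{GSTW} reach error $\eps$ in time $n^{O(s\log(1/\eps))}$, and learn exactly in time $n^{O(s^2)}$ with a randomized hypothesis. For arbitrary distributions, the best bound comes from the solution of the sensitivity conjecture.

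\begin{theorem}[Huang \cite{Huang}]\label{thm:huang}
Every $f\in\F(s,n)$ is a real polynomial of degree at most $s^2$.
\end{theorem}

Solving a linear system for the coefficients therefore learns $\F(s,n)$ under every distribution in time
\begin{equation}\label{eq:upper}
n^{O(s^2)}.
\end{equation}

In the other direction, $\F(s,n)$ contains the parities of $s$ variables, which are pairwise orthogonal under the uniform distribution. By~\cite{BFJKMR} and~\cite{Forster}, this gives a lower bound of
\begin{equation}\label{eq:lower}
\binom ns^{\Omega(1)}
\end{equation}
for statistical query algorithms and for linear classifiers over fixed features. We know of no better lower bound in the literature.

The exponents in \eqref{eq:upper} and \eqref{eq:lower} differ by a factor of $s$. In this note we show that the two halves of Question~\ref{q:main} have different answers. For the uniform distribution the answer is yes, so \eqref{eq:lower} is tight there. For arbitrary distributions the answer is no in both of the models above, where we raise the exponent to $s^{\sqrt2-o(1)}$. For unrestricted algorithms we obtain the same bound under a hardness assumption for juntas. We do not determine the exact distribution-free exponent.

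\section{The main results}

A learner for $\F(s,n)$ receives examples $(x,f(x))$, where $f\in\F(s,n)$ is unknown and the points $x$ are drawn independently from a distribution $D$. It \emph{learns under $D$} if, for every $f$, with probability at least $1/2$ it outputs a function $h\colon\{0,1\}^n\to\{\pm1\}$ with $\Pr_D[h\neq f]\le 1/4$. A \emph{statistical query} algorithm~\cite{Kearns} does not see the examples. Instead it submits functions $\phi\colon\{0,1\}^n\times\{\pm1\}\to[-1,1]$, and receives $\E_D\,\phi(x,f(x))$ up to an adversarial error of at most $\tau$, the \emph{tolerance}. A feature map $\Phi\colon\{0,1\}^n\to\mathbb R^\ell$ \emph{represents} $\F(s,n)$ if for every $f\in\F(s,n)$ there is a vector $v$ with $f(x)\langle v,\Phi(x)\rangle>0$ for all $x$. We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is an $s_0$ such that the following hold for all $s\ge s_0$ and $n\ge s^2$.
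\begin{enumerate}[(a)]
\item There is a distribution $D$ such that every algorithm that learns $\F(s,n)$ under $D$ with $q$ statistical queries of tolerance $\tau$ has $q/\tau^2\ge n^{s^{\sqrt2-\eps}}$.
\item Every feature map that represents $\F(s,n)$ has dimension at least $n^{s^{\sqrt2-\eps}}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $1\le s\le n$. Given uniform random examples of $f\in\F(s,n)$, one can find in time $n^{O(s)}$, with probability at least $0.9$, a deterministic hypothesis that equals $f$ everywhere and can be evaluated in time $n^{O(s)}$. The examples can be replaced by $n^{O(s)}$ statistical queries of tolerance $n^{-O(s)}$.
\end{theorem}

We prove Theorem~\ref{thm:lower} in this section and Theorem~\ref{thm:upper} in Section~\ref{sec:uniform}.

\subsection{Counting with low sensitivity}

For $y\in\{0,1\}^k$, let $y^{(r)}\in\{0,1\}^{rk}$ be the string in which each bit of $y$ is written $r$ times in a row. An \emph{$r$-fold counter for $k$ bits} is a map $F\colon\{0,1\}^{rk}\to\{0,1,\dots,k\}$ such that
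\[
F(y^{(r)})=y_1+\dots+y_k\qquad\text{for all }y\in\{0,1\}^k.
\]
We are free to choose the other values of $F$, but its sensitivity is measured on the whole cube $\{0,1\}^{rk}$. The only $1$-fold counter has sensitivity $k$.

\begin{theorem}\label{thm:counter}
For every $\alpha>1/\sqrt2$ there are constants $r$ and $C$ such that for every $k$ there is an $r$-fold counter for $k$ bits with sensitivity at most $Ck^{\alpha}$.
\end{theorem}

Note that no counter has sensitivity below $\sqrt k$. Indeed, identifying variables turns $(-1)^F$ into the parity of $k$ bits, so $(-1)^F$ has degree at least $k$ and Theorem~\ref{thm:huang} applies.

The closest earlier constructions separate sensitivity from block sensitivity, from Rubinstein's quadratic example~\cite{Rubinstein} to the recent superquadratic one~\cite{OpenAI}. Such a separation needs many disjoint sensitive blocks at a single input. A counter needs the same $k$ blocks to be sensitive at all $2^k$ inputs $y^{(r)}$. Repeating the input three times to lower sensitivity also appears in the work of Ben-David, Hatami and Tal~\cite{BHT}, where it controls the sensitivity at the $0$-inputs of a Boolean function.

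Our construction splits the input into groups, and regards every possible vector of group sums as a candidate. Each candidate watches a small set of positions, and is discarded if the copies of a watched bit disagree. We output the total of the surviving candidate that best fits the input. The majority of the copies of a bit can change only where these copies disagree. If there are many such positions, then few candidates survive, and few groups affect the choice between them.

The watched sets come from the following lemma. It is the usual probabilistic construction of a disperser, see~\cite{Sipser}.

\begin{lemma}\label{lem:sets}
Let $N,K\ge2$ be integers, and put $d=\lceil\sqrt{2N\ln K}\,\rceil$ and $L=2N\ln N/d$. There are sets $R_1,\dots,R_K\subseteq[N]$, each of size at most $d$, such that every $d$-subset of $[N]$ is disjoint from $R_c$ for at most $L$ indices $c$.
\end{lemma}

\begin{proof}
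Let each $R_c$ consist of $d$ independent uniform samples from $[N]$, and put $a=\lfloor L\rfloor+1$. A fixed $d$-set is disjoint from $R_c$ with probability at most $e^{-d^2/N}$. So the probability that some $d$-set is disjoint from $a$ of the sets is at most $N^dK^ae^{-ad^2/N}$. This is less than $1$, because $K^a\le e^{ad^2/(2N)}$ and $N^d=e^{Ld^2/(2N)}<e^{ad^2/(2N)}$.
\end{proof}

\begin{proposition}\label{prop:step}
Suppose that there is an $r$-fold counter for $w$ bits with sensitivity at most $\sigma$, where $\sigma\ge1$. Then for every integer $b\ge2$ there is a $3r$-fold counter for $bw$ bits with sensitivity at most
\[
(18b+6\sigma)\sqrt{rw}\,\ln(rbw).
\]
\end{proposition}

\begin{proof}
Let $H$ be the given counter. Put $N=rbw$ and $K=(w+1)^b$, and call the $K$ vectors $c\in\{0,\dots,w\}^b$ \emph{candidates}. Take $d$, $L$ and sets $R_c\subseteq[N]$, indexed by the candidates, from Lemma~\ref{lem:sets}.

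We view $z\in\{0,1\}^{3N}$ as $N$ consecutive triples. Let $u\in\{0,1\}^N$ list the majority bits of the triples, and let $E\subseteq[N]$ be the set of triples that are not constant. Cut $u$ into $b$ consecutive groups $u^1,\dots,u^b$ of length $rw$, and set
\[
p=\big(H(u^1),\dots,H(u^b)\big),\qquad A=\{c: R_c\cap E=\emptyset\}.
\]
If $A=\emptyset$, let $F(z)=0$. Otherwise, let $c^*$ be the member $c$ of $A$ for which the vector
\begin{equation}\label{eq:order}
(c-p)\bmod (w+1)\ \in\{0,\dots,w\}^b
\end{equation}
is lexicographically smallest, and let $F(z)=c^*_1+\dots+c^*_b$.

If $z=y^{(3r)}$, then $u=y^{(r)}$, so $p$ lists the sums of the $b$ consecutive groups of $w$ bits of $y$. Also $E=\emptyset$, so $A$ contains every candidate and $c^*=p$. Hence $F$ is a counter.

Now fix an arbitrary $z$. A flip of one bit in the $j$th triple has one of three types.
\begin{description}
\item[Type 1.] The triple stops being constant. Then $j$ joins $E$, and $u$ is unchanged. There are three such flips for each $j\notin E$.
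\item[Type 2.] The triple becomes constant. Then $j$ leaves $E$, and $u$ is unchanged. There is one such flip for each $j\in E$.
\item[Type 3.] The triple is non-constant before and after. Then $u_j$ is flipped, and $E$ is unchanged. There are two such flips for each $j\in E$.
\end{description}

A flip of type 1 keeps $p$ and deletes from $A$ the candidates $c$ with $j\in R_c$. An empty $A$ stays empty, and otherwise $c^*$ remains the minimizer unless $j\in R_{c^*}$. So at most $3d$ flips of type 1 change $F$.

If $|E|\le d$, there are at most $3d$ flips of types 2 and 3, and the sensitivity at $z$ is at most $6d$. Assume from now on that $|E|>d$, and fix a $d$-set $J\subseteq E$.

A flip of type 2 keeps $p$, and changes $A$ only if $R_c\cap E=\{j\}$ for some $c$. If $j\notin J$, then this $R_c$ is disjoint from $J$. There are at most $L$ such $c$, and each accounts for at most one $j$. So at most $d+L$ flips of type 2 change $F$.

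A flip of type 3 keeps $A$, which we may assume to be non-empty. We have $|A|\le L$, since $R_c\cap J=\emptyset$ for all $c\in A$. Call $g\in[b]$ \emph{contested} if it is the first index at which some two members of $A$ differ. List $A$ in the ordinary lexicographic order. The first difference between any two members is also the first difference between some two consecutive members. Hence there are at most $|A|-1\le L$ contested indices.

If $c$ and $c'$ first differ at $g$, then so do their vectors \eqref{eq:order}, and the order of these two vectors depends on $p$ only through $p_g$. Thus, with $A$ fixed, $c^*$ is determined by the contested coordinates of $p$. A flip of type 3 can therefore change $F$ only if $j$ lies in a contested group $g$ and flipping $u_j$ changes $H(u^g)$. Each group contains at most $\sigma$ such $j$. So at most $2L\sigma$ flips of type 3 change $F$.

Altogether, the sensitivity of $F$ is at most
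\[
\max\{6d,\ 4d+L+2L\sigma\}\le 6d+3L\sigma .
\]
Finally, $d=\lceil b\sqrt{2rw\ln(w+1)}\,\rceil$ and $2\le w+1\le N$. As $\sqrt{2/\ln 2}<2$ and $b\ln N>1$, this gives $d\le 3b\sqrt{rw}\ln N$ and $L\le 2\sqrt{rw}\ln N$.
\end{proof}

We note that a single application, with $r=1$ and $b=\sigma=w$, already gives a $3$-fold counter with sensitivity $O(k^{3/4}\log k)$. Repeating the step gives the exponents $3/4,\ 5/7,\ 17/24,\dots$, up to logarithmic factors.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Call $\alpha>0$ \emph{attainable} if the conclusion of the theorem holds for it. Then $1$ is attainable, and so is every number larger than an attainable one.

Suppose that $\alpha$ is attainable with constants $r$ and $C\ge1$. Given $k$, put
\[
w=\lceil k^{1/(1+\alpha)}\rceil,\qquad b=\lceil w^\alpha\rceil+1,\qquad \sigma=Cw^\alpha ,
\]
so that $bw\ge k$. Proposition~\ref{prop:step} gives a $3r$-fold counter for $bw$ bits with sensitivity
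\[
O\big(w^{\alpha+1/2}\log(2k)\big)=O\big(k^{(2\alpha+1)/(2\alpha+2)}\log(2k)\big).
\]
Fix the surplus inputs to $0$ and cap the output at $k$. This gives a counter for $k$ bits and does not increase the sensitivity. Hence every number larger than $(2\alpha+1)/(2\alpha+2)$ is attainable.

By continuity, the infimum $\alpha_*$ of the attainable numbers satisfies $\alpha_*\le(2\alpha_*+1)/(2\alpha_*+2)$, that is, $2\alpha_*^2\le1$.
\end{proof}

\subsection{Lower bounds for learning}

Counters let us place long parities inside $\F(s,n)$. The rest is the orthogonality argument of~\cite{BFJKMR}, together with Forster's theorem~\cite{Forster}: a real matrix with the same sign pattern as an $M\times M'$ sign matrix $B$ has rank at least $\sqrt{MM'}/\|B\|$, where $\|B\|$ is the spectral norm.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\eps<1/10$. Put $\beta=\sqrt2-\eps/2$, choose $\alpha$ with $1/\sqrt2<\alpha<1/\beta$, and take $r$ from Theorem~\ref{thm:counter}. Let
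\[
k=\lfloor s^\beta\rfloor,\qquad m=\lfloor n/r\rfloor,\qquad M=\binom mk .
\]
Since $\alpha\beta<1$, for large $s$ there is an $r$-fold counter $F$ for $k$ bits with sensitivity at most $s/2$. Since $n\ge s^2$, we have $k\le n^{0.71}$. So for large $s$ we also have $m/k\ge n^{1/4}$ and
\begin{equation}\label{eq:M}
\frac M2-4\ \ge\ \sqrt M\ \ge\ n^{k/8}\ \ge\ n^{s^{\sqrt2-\eps}} .
\end{equation}

Cut the first $rm$ coordinates of $x\in\{0,1\}^n$ into $m$ consecutive blocks of length $r$. For a $k$-set $S\subseteq[m]$, let $x_S$ be the concatenation of the blocks indexed by $S$, and define
\[
f_S(x)=(-1)^{F(x_S)}.
\]
Then $f_S\in\F(s,n)$. Let $D$ be the distribution of $y^{(r)}$, padded with zeros to length $n$, where $y\in\{0,1\}^m$ is uniform. On these inputs $f_S$ equals $\chi_S(y)$. Hence the $M$ functions $f_S$ are orthonormal in $L^2(D)$.

(a) Write each query as $\phi(x,\lambda)=\phi_0(x)+\lambda\phi_1(x)$, where $|\phi_1|\le1$. For the target $f_S$, let the oracle answer $\E_D\phi_0$ whenever $|\E_D[f_S\phi_1]|\le\tau$, and answer exactly otherwise.

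Fix the random coins of the algorithm. Consider the reference run in which every query is answered by $\E_D\phi_0$, stopped if it attempts more than $q$ queries. By Bessel's inequality, each query of this run has $|\E_D[f_S\phi_1]|>\tau$ for at most $1/\tau^2$ sets $S$. So for all but $q/\tau^2$ sets $S$, the run on $f_S$ is the reference run. By Bessel's inequality again, the output $h$ of that run has $\E_D[hf_S]\ge1/2$ for at most four sets $S$. Thus for each choice of coins the algorithm succeeds on at most $q/\tau^2+4$ targets. Averaging over the coins gives $M/2\le q/\tau^2+4$, and we are done by \eqref{eq:M}.

(b) The $M\times 2^m$ matrix $B=(\chi_S(y))_{S,y}$ has orthogonal rows, so $\|B\|=2^{m/2}$. A feature map of dimension $\ell$ that represents $\F(s,n)$ gives a matrix of rank at most $\ell$ with the sign pattern of $B$. Forster's theorem yields $\ell\ge\sqrt M$, and \eqref{eq:M} applies again.
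\end{proof}

Parities can be learned by Gaussian elimination, so for unrestricted algorithms we need a different family. An \emph{XOR-MAJ function} with parameters $k,m$ is a function on $\{0,1\}^m$ of the form $\chi_S(y)\cdot\mathrm{Maj}(y_{S'})$. Here $S,S'$ are unknown disjoint $k$-sets, and $\mathrm{Maj}(y_{S'})\in\{\pm1\}$ records whether more than half of the bits in $S'$ equal $1$. Blum, Furst, Kearns and Lipton~\cite{BFKL} proposed such functions, with $k$ logarithmic in $m$, as candidates for being hard to learn. All algorithms known to us take time $m^{\Omega(k)}$.

\begin{corollary}\label{cor:xormaj}
Assume that there is a $\gamma>0$ such that, for every large fixed $k$, XOR-MAJ functions cannot be learned from uniform examples in time $O(m^{\gamma k})$. Then for every $\eps>0$ and every large fixed $s$, no algorithm learns $\F(s,n)$ under all distributions in time $O\big(n^{s^{\sqrt2-\eps}}\big)$.
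\end{corollary}

\begin{proof}
Keep the notation of the previous proof. The map $x\mapsto(F(x_S),F(x_{S'}))$ has sensitivity at most $s$, so every $\pm1$-valued function of this pair lies in $\F(s,n)$. On the support of $D$, the pair counts the ones of $y$ in $S$ and in $S'$. Hence repeating each bit $r$ times and padding turns uniform examples of an XOR-MAJ function into examples of a member of $\F(s,n)$ under $D$. The same map pulls a hypothesis back with the same error. A learner as in the statement would thus learn XOR-MAJ functions in time $O\big(m^{s^{\sqrt2-\eps}+1}\big)$. This exponent is below $\gamma k$ for large $s$.
\end{proof}

\section{An exact learner for the uniform distribution}\label{sec:uniform}

The low-degree algorithm of Linial, Mansour and Nisan~\cite{LMN} reduces its error by raising the degree. We keep the degree at $48s$, and instead alternate between two steps. The first fits the low-degree part of the current error. The second takes a vote over noisy copies of the input, as in the self-corrector of~\cite{GNSTW}, which damps the high-degree part. We finish as in~\cite[Theorem 6.5]{GSTW}, by labeling a random Hamming ball.

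\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Norms and Fourier coefficients $\hat g(S)=\E[g\chi_S]$ refer to the uniform distribution. A \emph{noisy copy} of $x$ is obtained by flipping each bit independently with probability $1/(32s)$. Let $Tg(x)$ be the mean of $g$ at a noisy copy of $x$. Then $T\chi_S=\rho^{|S|}\chi_S$ with $\rho=1-1/(16s)$, and $\rho^{|S|}\le e^{-3}$ for $|S|>48s$. By Theorem~\ref{thm:GNSTW}(b),
\begin{equation}\label{eq:stable}
f(x)\,Tf(x)\ge 7/8\qquad\text{for all }x.
\end{equation}

Put $\eta=(n+1)^{-s}/100$ and $t_*=\lceil\log_2(1/\eta)\rceil$. We build randomized procedures $G_0,\dots,G_{t_*}$ with outputs in $\{\pm1\}$, starting from $G_0\equiv1$. Let $\mu_t(x)$ be the expected output of $G_t$ on $x$. Call $x$ \emph{bad at time $t$} if $f(x)\mu_t(x)<7/8$, and let $\eps_t$ be the fraction of such points. Define
\[
g_t=\max\{-1,\min\{1,\,8\mu_t/7\}\}.
\]
Then $|g_t-\mu_t|\le1/8$ everywhere. Also $g_t=f$ at every point that is not bad, so $\|f-g_t\|_2\le2\sqrt{\eps_t}$.

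\medskip\noindent\emph{One round.} For each $|S|\le48s$, compute an estimate $a_{t,S}$ of $\hat f(S)-\hat g_t(S)$ with error at most $\xi=\eta(n+1)^{-24s}$. We explain below how this is done. Set
\[
P_t=\sum_{|S|\le48s}\rho^{|S|}a_{t,S}\,\chi_S,
\qquad
G_{t+1}(x)=\sgn\Big(P_t(x)+\frac1{24}\sum_{i=1}^{24}G_t(x^i)\Big).
\]
Here $x^1,\dots,x^{24}$ are independent noisy copies of $x$, the calls to $G_t$ use fresh randomness, and $\sgn(0)=1$.

\medskip\noindent\emph{The error contracts.} Let $\Delta_t=P_t-T(f-g_t)$. There are at most $(n+1)^{48s}$ sets of size at most $48s$, so the part of $\Delta_t$ of degree at most $48s$ has norm at most $\eta$. The remaining part has norm at most $e^{-3}\|f-g_t\|_2$. Hence
\[
\|\Delta_t\|_2\le\eta+2e^{-3}\sqrt{\eps_t}.
\]
The argument of the sign in $G_{t+1}(x)$ has expectation
\[
P_t(x)+T\mu_t(x)=Tf(x)+T(\mu_t-g_t)(x)+\Delta_t(x).
\]
Suppose that $|\Delta_t(x)|\le1/4$. By \eqref{eq:stable}, the product of this expectation with $f(x)$ is at least $7/8-1/8-1/4=1/2$. Hoeffding's inequality then gives
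\[
\Pr[G_{t+1}(x)\neq f(x)]\le e^{-24/8}<1/16,
\]
so $x$ is not bad at time $t+1$. By Markov's inequality, $\eps_{t+1}\le16\|\Delta_t\|_2^2$. Since $8e^{-3}<1/2$, we obtain
\[
\sqrt{\eps_{t+1}}\le\tfrac12\sqrt{\eps_t}+4\eta,
\qquad\text{and hence}\qquad
\sqrt{\eps_{t_*}}\le2^{-t_*}+8\eta\le9\eta .
\]

\medskip\noindent\emph{The final hypothesis.} Pick a Hamming ball of radius $2s$ with a uniformly random center. It consists of at most $(n+1)^{2s}$ fixed shifts of the center, each uniformly distributed. So it contains a point that is bad at time $t_*$ with probability at most $81\eta^2(n+1)^{2s}<0.01$. At every other point, $G_{t_*}$ is correct with probability at least $15/16$. If the ball has no bad point, the majority of $O(n)$ runs at each point therefore labels the whole ball correctly with probability at least $0.99$. We output these labels together with the algorithm of Theorem~\ref{thm:GNSTW}(a).

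\medskip\noindent\emph{Running time.} A run of $G_{t+1}$ makes $24$ calls to $G_t$ and evaluates a polynomial with $n^{O(s)}$ terms. As $t_*=O(s\log n)$, every $G_t$ runs in time $24^{t_*}n^{O(s)}=n^{O(s)}$.

The function $g_t$ is an $(8/7)$-Lipschitz function of $\mu_t$. So averaging $n^{O(s)}$ runs of $G_t$ gives $g_t(x)$ to within $\xi/4$ at any chosen $x$. Doing this at $n^{O(s)}$ uniform points, which need no labels, gives all the required $\hat g_t(S)$ to within $\xi/2$. The required $\hat f(S)$ are obtained to within $\xi/2$ from $n^{O(s)}$ examples, or from one statistical query each. This is our only access to $f$. By Hoeffding's inequality and a union bound, the sample sizes can be chosen so that all estimates in all rounds are accurate with probability at least $0.99$. The total failure probability is at most $0.03$.
\end{proof}

We close with three observations.
\begin{enumerate}
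\item The hard distribution: Theorem~\ref{thm:lower}(a) holds even if the learner knows $D$. Apart from padding, $D$ arises from the uniform distribution by duplicating each feature a constant number of times. This alone separates it from the case of Theorem~\ref{thm:upper}.
\item Polynomial classifiers: a polynomial whose sign is the parity of $k$ bits has degree at least $k$. Hence some functions of sensitivity $s$ are not the sign of any polynomial of degree below $s^{\sqrt2-o(1)}$.
\item The remaining gap: in the two models of Theorem~\ref{thm:lower}, it is open whether the exponent $s^{\sqrt2-o(1)}$ can be raised to match \eqref{eq:upper}. Counters with sensitivity $k^{1/2+\eps}$ for every $\eps>0$ would raise it to $s^{2-o(1)}$.
\end{enumerate}

\end{document}
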